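# How Fast Can Linear Time-Invariant Robots Encircle a Target Without Knowing Their Number?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ robots that must spread evenly around a target by running copies of one linear time-invariant controller, which does not depend on $n$. Each robot measures the phase gaps to its two neighbors and may exchange a fixed number of signals with them. We measure the transient by the worst-case integral square error, which has order $n^2$ for the controllers of Franchi, Stegagno and Oriolo. We prove that, if $T(n)/n\ge1$ is nondecreasing, a transient of order $T(n)$ is achievable for all $n$ if and only if $\sum_n 1/T(n)$ converges. Thus $n\log n$ is impossible, while $n(\log n)^{1+\varepsilon}$ is possible. Our controller needs no messages and, for equal nominal speeds, preserves the cyclic order of the robots. It has infinitely many states, but $O(\log N)$ states suffice for teams of at most $N$ robots. A similar criterion holds for the variance of the formation under velocity noise.

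## 1 Introduction

In the encirclement task, a team of robots must circle a target while evenly spaced around it. Franchi et al. (2016) solve the problem in 3D with three decentralized controllers. Each robot reacts to the phases of its predecessor and its successor, and the number $n$ of robots appears nowhere in the control law. This matters in their experiments, where robots are added and removed during the task. All three phase controllers are linear and time-invariant (LTI), and all three need a time of order $n^2$. We ask how much of this time is the price of not knowing $n$.

Quadratic time is unavoidable for smooth averaging algorithms whose state is one number per agent (Olshevsky and Tsitsiklis, 2011). Additional memory gives linear time when it is tuned to the network size, as in the lifted chain of Diaconis et al. (2000) or the protocol of Olshevsky (2017). Acceleration can also be obtained from time-varying coefficients (Berthier et al., 2020), which require a common starting time. These results do not say what one fixed LTI law can do for all sizes at once.

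A related literature studies noise. On a ring, static local feedback from relative measurements leaves a variance of order $n$ per agent (Bamieh et al., 2012). Tegling et al. (2019) prove the same for fixed controllers with one internal state, and Jensen and Bamieh (2020) ask whether more states can help. Integral constraints of Bode type have been used to prove string instability for general LTI platoons (Middleton and Braslavsky, 2010).

We study identical LTI controllers of arbitrary order, with finitely many message channels and no instantaneous relaying. Transients are measured by the integral square error. Our contributions are the following:

- the criterion $\sum 1/T(n)<\infty$ for a transient of order $T(n)$, whenever $T(n)/n\ge1$ is nondecreasing;
- a finite version: with bounded gains, a fixed number of channels and stability for every size, the best constant $K$ in a bound $Kn$ for all $n\le N$ has order $\log N$;
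- a corresponding criterion for velocity noise, by which a variance $O((\log n)^{2+\varepsilon})$ is achievable and $O((\log n)^2)$ is not;
- a controller that attains these bounds and preserves the phase order when the nominal speeds are equal;
- the exact condition on the gains under which the third controller of Franchi et al. preserves the phase order for every $n$, again for equal nominal speeds.

The construction uses several known ideas. Describing a chain of agents by waves follows Martinec et al. (2014). Superposing relaxations to damp many octaves is standard in seismology (Liu et al., 1976). Our positivity argument is a form of subordination (Prüss, 1993), and Fujita (1990) proved a similar property for fractional wave equations. A summability criterion of the same form arises in an unrelated model of search by an unknown number of agents (Feinerman and Korman, 2017).

Section 2 formulates the problem. Section 3 presents the controller, and Section 4 treats phase preservation and safety. Section 5 proves the matching lower bound, and Section 6 concludes.

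## 2 Problem Formulation

| Symbol | Meaning |
|---|---|
| $\rho_i,\phi_i,z_i$ | radius, phase and height of robot $i$ |
| $\delta_i$, $e_i$ | phase gap and phase error |
| $\xi_i$, $v_i$ | nominal angular speed and feedback term |
| $q$, $\Gamma$ | number of message channels and gain bound |
| $h_\theta$, $H$ | response of a spatial mode and its transform |
| $\tau_n$, $V_n$ | transient time and noise variance |
| $\mathrm j$, $\mathbb C_+$ | imaginary unit and half-plane $\operatorname{Re}s>0$ |

**Table 1.** Main symbols.

Franchi et al. (2016) use cylindrical coordinates in a frame attached to the target. A feedback transformation makes their three derivatives independent inputs. We assume that this frame is known, and keep the radial and vertical laws:

$$
\dot\rho_i=k_\rho(\rho^*-\rho_i),\qquad \dot z_i=-k_zz_i,\qquad \dot\phi_i=\xi_i+v_i. \tag{1}
$$

Here $k_\rho,k_z>0$ and the $\xi_i$ are constants with average $\bar\xi$. The first two equations converge at rates independent of $n$, so only the phases concern us.

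Let $n\ge2$. Phases are real numbers, extended by $\phi_{i+n}=\phi_i+2\pi$. Define

$$
\delta_i=\phi_i-\phi_{i-1},\qquad e_i=\tfrac12(\delta_{i+1}-\delta_i).
$$

The robots are evenly spaced exactly when $\boldsymbol e=\boldsymbol 0$.

Each robot may send a signal $\boldsymbol m_i(t)\in\mathbb R^q$, $q\ge0$, to its two neighbors. A *size-blind controller* is a real causal LTI system, at rest at $t=0$, of the form

$$
\begin{pmatrix}\hat v_i\\ \hat{\boldsymbol m}_i\end{pmatrix}
=\begin{pmatrix}G_{11}&G_{12}&G_{13}&G_{14}\\G_{21}&G_{22}&G_{23}&G_{24}\end{pmatrix}
\begin{pmatrix}\hat\delta_i\\ \hat\delta_{i+1}\\ \hat{\boldsymbol m}_{i-1}\\ \hat{\boldsymbol m}_{i+1}\end{pmatrix}. \tag{2}
$$

Hats denote Laplace transforms. The matrix $G(s)$ is meromorphic in $\mathbb C_+$ and depends on neither $i$ nor $n$. We require a *gain bound* $\Gamma\ge1$ such that

$$
\|G(s)\|\le\Gamma,\qquad \|G_{23}(s)\|,\ \|G_{24}(s)\|\le \Gamma/\operatorname{Re}s\qquad\text{for }\operatorname{Re}s\ge\Gamma. \tag{3}
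$$

The second condition excludes instantaneous relaying of messages. Asymmetric laws, unstable controllers, delays and infinite-dimensional filters are all allowed.

The sequence $\tilde\phi_i=\phi_i-2\pi i/n$ is periodic. Consider its Fourier mode $w^i$, where $w=e^{\mathrm j\theta}$, $\theta=2\pi k/n$ and $1\le k<n$. By (1) and (2), the transform of its amplitude is $H(s,w)$ times the sum of its initial amplitude and the amplitude of $\hat{\boldsymbol\xi}$, where

$$
H(s,w)=\frac1{s-(1-w^{-1})c(s,w)}, \tag{4}
$$

$$
c=G_{11}+wG_{12}+(w^{-1}G_{13}+wG_{14})(\boldsymbol I-w^{-1}G_{23}-wG_{24})^{-1}(G_{21}+wG_{22}).
$$

Let $h_\theta(t)$ be the inverse transform of $H(s,e^{\mathrm j\theta})$, and put $I(\theta)=\int_0^\infty|h_\theta(t)|^2dt$. The controller is *admissible* if $I(2\pi k/n)<\infty$ for all $n$ and all $1\le k<n$.

We use two performance indices. The *transient time* is defined for equal $\xi_i$ by

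$$
\tau_n=\sup_{\boldsymbol e(0)\ne\boldsymbol0}\frac{\int_0^\infty\|\boldsymbol e(t)\|^2dt}{\|\boldsymbol e(0)\|^2}=\max_{1\le k<n}I(2\pi k/n).
$$

Any estimate $\|\boldsymbol e(t)\|\le f(t/T(n))\|\boldsymbol e(0)\|$ with $f$ square integrable, for example an exponential one, implies $\tau_n=O(T(n))$. The *variance* is

$$
V_n=\frac1n\sum_{k=1}^{n-1}I(2\pi k/n).
$$

It is the steady-state variance of $\tilde\phi_i-\frac1n\sum_l\tilde\phi_l$ when independent unit white noises are added to the $\dot\phi_i$.

The three controllers of Franchi et al. have the form (2) with $q=0$. Controller 1 is $v_i=k_\phi e_i$. Controller 2 adds a multiple of $\delta_i+\delta_{i+1}$. Controller 3 is

$$
\dot\zeta_i=k_\omega e_i,\qquad v_i=\zeta_i+k_\phi e_i. \tag{5}
$$

Write $\mu=1-\cos\theta$. Direct integration gives $I(\theta)=1/(2k_\phi\mu)$ in all three cases. Hence $\tau_n\sim n^2/(4\pi^2k_\phi)$ and $V_n\sim n/(12k_\phi)$.

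If $n$ is known, the law $\dot v_i=-v_i/n+e_i$ gives $I(\theta)=n/2+1/(2n\mu)$. Since $\mu\ge8/n^2$, it achieves $\tau_n\le n$.

**Problem 1 (Size-Blind Encirclement).** Determine the growth rates of $\tau_n$ and $V_n$ that one admissible controller can achieve.

Throughout, $L:[1,\infty)\to[1,\infty)$ is nondecreasing, $N\ge2$ is an integer or $\infty$, and

$$
S=\sum_{n=2}^{N}\frac1{nL(n)}. \tag{6}
$$

## 3 Encirclement Control

We modify Controller 3 by inserting a filter. Let $\lambda_\ell=2^{-\ell}$ for $\ell\ge0$, and choose weights $a_\ell\ge0$ with $\alpha=\sum a_\ell\le1/2$. The filter $\mathcal M$ maps an input $u$ to the output $o$ given by

$$
o=u-\sum_\ell a_\ell y_\ell,\qquad \dot y_\ell=\lambda_\ell(o-y_\ell),\qquad y_\ell(0)=0.
$$

Its transfer function is $1/\Lambda(s)$, where

$$
\Lambda(s)=1+\sum_\ell\frac{a_\ell\lambda_\ell}{s+\lambda_\ell}.
$$

*Controller 4* is

$$
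\dot\zeta_i=2\,\mathcal M[e_i],\qquad \zeta_i(0)=0,\qquad v_i=\mathcal M[\zeta_i+2e_i]. \tag{7}
$$

When all weights vanish, this is Controller 3 with $k_\phi=k_\omega=2$. That controller carries spacing errors around the ring as waves, but damps long waves very slowly. The weight $a_\ell$ adds damping to waves whose length is about $2^\ell$ robots.

Put $\psi(s)=s\Lambda(s)$ and $A=1-e^{\mathrm j\theta}$. Then $\hat v_i=2(1+\psi)\hat e_i/(\Lambda\psi)$. Since $\operatorname{Re}\Lambda\ge1$ in $\mathbb C_+$, condition (3) holds with $\Gamma=3$. Using $A+\bar A=A\bar A=2\mu$, we obtain

$$
H=\frac{\Lambda\psi}{\Delta},\qquad \Delta=\psi^2+2\mu\psi+2\mu=(\psi+A)(\psi+\bar A). \tag{8}
$$

### 3.1 Response of the Modes

A function on $(0,\infty)$ is *completely monotone* if it is the Laplace transform of a nonnegative measure on $[0,\infty)$. Products of such functions are completely monotone. If $f\ge0$ has a completely monotone derivative, then $1/(c+f)$ is completely monotone for every $c>0$ (Schilling et al., 2012, Chs. 1 and 3).

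**Lemma 1.** *Let $\beta=1/(1+\psi)$. For $p\in\mathbb Z$, the function*

$$
\hat\kappa_p(s)=\frac{\Lambda}{2+\psi}\,\beta^{|p|}
$$

*is the transform of a function $\kappa_p\ge0$. Almost everywhere,*

$$
\sum_p\kappa_p(t)=1,\qquad h_\theta(t)=\sum_p\kappa_p(t)e^{\mathrm jp\theta}.
$$

*In particular, $|h_\theta(t)|\le1$.*

*Proof.* Both $\Lambda$ and $\psi'=1+\sum a_\ell\lambda_\ell^2/(s+\lambda_\ell)^2$ are completely monotone. Hence so are $\beta$, $1/(2+\psi)$ and $\hat\kappa_p$. For $s>0$,

$$
\sum_p\beta^{|p|}e^{\mathrm jp\theta}=\frac{1-\beta^2}{1-2\beta\cos\theta+\beta^2}=\frac{\psi(2+\psi)}{\Delta}.
$$

Thus $\sum_p\hat\kappa_pe^{\mathrm jp\theta}=H$. At $\theta=0$ this sum is $1/s$, so the measures representing the $\hat\kappa_p$ add up to Lebesgue measure. They therefore have densities, and the claims follow. ∎

Since $h_{2\pi-\theta}=h_\theta$ for this controller, it suffices to consider $0<\theta\le\pi$.

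**Lemma 2.** *Let $b=|A|=2\sin(\theta/2)$ and $\Phi=\int_0^\infty|\psi(\mathrm j\omega)+A|^{-2}d\omega$. Then*

$$
|h_\theta(t)|\le\frac{9\Phi}{\pi t},\qquad
\Phi\le\min\left\{\frac{2\pi}{\mu},\ \frac4{3b}+\frac{2\pi}{\operatorname{Re}\psi(\mathrm jb/3)}\right\}.
$$

*Proof.* Let $s\ne0$ lie in the closed first quadrant. Then $|\Lambda|,|\psi'|\le3/2$ and $|s\Lambda'|=|\psi'-\Lambda|\le1$, so $|(\Lambda\psi)'|\le4$. Both $\psi$ and $\bar A$ lie in the closed first quadrant, and therefore

$$
|\psi+\bar A|\ge\max\{|\psi|,\ b,\ |\psi+A|\}. \tag{9}
$$

Differentiating (8) with respect to $s$ gives

$$
|H'|\le\frac4{|\Delta|}+\frac94\,\frac{|\psi|}{|\Delta|}\,\frac2{|\psi+A|}\le\frac9{|\psi+A|^2}.
$$

This bound is at most $9/\mu^2$, and it is $O(|s|^{-2})$ at infinity. The fourth quadrant follows by conjugation. We may thus move the inversion integral for $-t\,h_\theta(t)$, whose transform is $H'$, to the imaginary axis. This proves the first estimate.

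On that axis,

$$
\operatorname{Re}\psi(\mathrm j\omega)=\sum_\ell\frac{a_\ell\lambda_\ell\,\omega^2}{\lambda_\ell^2+\omega^2},\qquad
\frac d{d\omega}\operatorname{Im}\psi(\mathrm j\omega)=\operatorname{Re}\psi'(\mathrm j\omega)\ge\frac12. \tag{10}
$$

Take $\operatorname{Im}\psi$ as the integration variable. A range on which $\operatorname{Re}(\psi+A)\ge\gamma$ then contributes at most $2\pi/\gamma$ to $\Phi$. The choice $\gamma=\mu$ is valid everywhere.

For the other bound, split the integral at $b/3$. Below this point $|\psi|\le b/2$, so the contribution is at most $4/(3b)$. Above it we may take $\gamma=\operatorname{Re}\psi(\mathrm jb/3)$, because $\operatorname{Re}\psi(\mathrm j\omega)$ is nondecreasing. ∎

### 3.2 Convergence

Suppose that $S<\infty$, and choose

$$
a_\ell=\frac1{(2+4S)L(2^\ell)}\ \text{ if }2^\ell\le N,\qquad a_\ell=0\ \text{ otherwise}. \tag{11}
$$

For $\ell\ge1$, the terms of (6) with $2^{\ell-1}<n\le2^\ell$ sum to at least $1/(2L(2^\ell))$. Hence $\alpha\le1/2$.

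**Proposition 1 (Controller 4, Fast Encirclement).** *Controller 4 with the weights (11) is admissible and has the following properties, where $C$ is an absolute constant.*

1. *For every $n$ and all $\xi_i$, we have $e_i\to0$ and $\dot\phi_i\to\bar\xi$. Convergence is exponential if $N<\infty$.*
2. *For $n\le N$ and equal $\xi_i$,*
$$
\|\boldsymbol e(t)\|\le\min\left\{1,\frac{C(1+S)\,nL(n)}t\right\}\|\boldsymbol e(0)\|.
$$
3. *For $n\le N$,*
$$
\tau_n\le C(1+S)\,nL(n),\qquad V_n\le C(1+S)\,L(n)\log n.
$$

*Proof.* Lemmas 1 and 2 give $|h_\theta(t)|\le\min\{1,18/(\mu t)\}$. This proves admissibility and $h_\theta\to0$.

The transform of $\int_0^th_\theta$ is $\Lambda^2/\Delta$. The transform of $\dot h_\theta+2\mu e^{-t}$ is $-2\mu(1+\psi)/\Delta+2\mu/(s+1)$. Both are bounded and continuous in the closed right half-plane. Both are $O(|s|^{-2})$, since $\psi-s$ is bounded. By the Riemann–Lebesgue lemma, $\int_0^th_\theta\to0$ and $\dot h_\theta\to0$.

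Thus all nonconstant modes of $\tilde{\boldsymbol\phi}$ and $\dot{\boldsymbol\phi}$ tend to zero. Moreover, $\sum e_i=0$ implies $\sum v_i=0$, so the average speed is always $\bar\xi$. If $N<\infty$, the transforms are rational and have no poles in the closed right half-plane, so the decay is exponential. This proves the first claim.

Now let $n\le N$ and $\theta=2\pi k/n$ with $1\le k\le n/2$. Then $4k/n\le b\le2$, so $\omega=b/3$ lies in $[1/n,1]$. Choose $\ell$ with $\omega\le\lambda_\ell<2\omega$. Since $2^\ell\le n$, (10) and (11) give

$$
\operatorname{Re}\psi(\mathrm jb/3)\ge\frac25\,a_\ell\,\omega\ge\frac{b}{15(1+2S)L(n)}.
$$

By Lemmas 1 and 2,

$$
|h_\theta(t)|\le\min\{1,T_k/t\},\qquad T_k=C'(1+S)\,\frac{nL(n)}k,
$$

with $C'$ absolute. Parseval's identity gives the second claim. Also $I(\theta)\le2T_k$, and taking the maximum and the average over the modes gives the third. ∎

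### 3.3 Communication and Scalability

Controller 4 uses the same two gaps as Controller 1 and no other signal. For finite $N$ it has $2\lfloor\log_2N\rfloor+3$ states per robot. If $n$ exceeds $N$, only the last two claims of Proposition 1 are lost.

The improvement does not require a growing control effort. The transfer function from the noise to a mode of $\boldsymbol v$ is $sH-1=-b^2(1+\psi)/\Delta$. By (9), its modulus at $\mathrm j\omega$, $\omega\ge0$, is at most $3b/|\psi+A|$. The variance of $v_i$ is therefore at most $(9b^2/\pi)(2\pi/\mu)=36$, for every $n$.

## 4 Maintaining a Safe Distance

Franchi et al. (2016) prove that Controller 1 keeps all gaps positive. Controllers 3 and 4 contain an integrator and their modes oscillate, so a different argument is needed. Write $\delta_{\min}=\min_i\delta_i$ and $\operatorname{osc}\xi=\max_i\xi_i-\min_i\xi_i$.

### 4.1 Phase Preservation Property

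**Proposition 2 (Controller 4, Phase Preservation).** *For all weights with $\alpha\le1/2$, all $n$ and all $t\ge0$,*

$$
\delta_{\min}(t)\ge\delta_0:=\delta_{\min}(0)-\tfrac34\operatorname{osc}\xi.
$$

*Proof.* Let $g_p(t)=\int_0^t\kappa_p$. By Lemma 1, for almost every $t$,

$$
\delta_i(t)=\sum_p\kappa_p(t)\,\delta_{i-p}(0)+\sum_pg_p(t)\,(\xi_{i-p}-\xi_{i-p-1}). \tag{12}
$$

The first sum is a convex combination of the initial gaps.

For $p\ge0$, the transform of $g_p-g_{p+1}$ is $\hat\kappa_p(1-\beta)/s=\hat\kappa_p\Lambda\beta$, which is completely monotone. Hence $g_p\ge g_{p+1}$. Since $g_{-p}=g_p$, summation by parts turns the second sum in (12) into

$$
\sum_{p\ge0}(g_p-g_{p+1})(\xi_{i+p}-\xi_{i-p-1}).
$$

Its modulus is at most $g_0(t)\operatorname{osc}\xi$, and $g_0(t)\le\hat\kappa_0(0^+)=(1+\alpha)/2\le3/4$. Continuity extends the bound to every $t$. ∎

The gains in (7) lie exactly at a threshold of the original controller.

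**Proposition 3 (Controller 3, Phase Preservation).** *Let $k_\phi,k_\omega>0$ and let the $\xi_i$ be equal. Controller 3 keeps all gaps positive, for every $n$ and all positive initial gaps, if and only if $k_\phi^2\ge2k_\omega$.*

*Proof.* Here $H=s/(s^2+\mu(k_\phi s+k_\omega))$. The geometric series used in Lemma 1 shows that its Fourier coefficients in $\theta$ are

$$
\hat\kappa_p=\frac1R\left(\frac{R-s}{R+s}\right)^{|p|},\qquad R=\sqrt{s^2+2k_\phi s+2k_\omega}.
$$

Suppose that $k_\phi^2\ge2k_\omega$. Then $R=\sqrt{s+r_1}\sqrt{s+r_2}$ with $r_1,r_2>0$, so $1/R$ is completely monotone.

Recall that a nonnegative function on $(0,\infty)$ is a *complete Bernstein function* if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with nonnegative imaginary part in the upper half-plane. Such an $f\not\equiv0$ has a completely monotone derivative. Moreover, $s/f(s)$ and $f(s)-s\lim_{x\to\infty}f(x)/x$ belong to the same class (Schilling et al., 2012, Chs. 6 and 7).

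The function $R$ is in this class, and hence so are $R-s$ and $2s/(R-s)$. It follows that $(R-s)/(R+s)=1/(1+2s/(R-s))$ is completely monotone. As in Lemma 1, every gap is then a convex combination of the initial gaps.

Suppose instead that $k_\phi^2<2k_\omega$. Then

$$
\kappa_0(t)=e^{-k_\phi t}J_0\Big(t\sqrt{2k_\omega-k_\phi^2}\Big),
$$

where $J_0$ is the Bessel function, so $\kappa_0(t_1)<0$ for some $t_1$. The coefficient of $\delta_i(0)$ in $\delta_i(t_1)$ is $\frac1n\sum_{k=0}^{n-1}h_{2\pi k/n}(t_1)$, a Riemann sum converging to $\kappa_0(t_1)$. For large $n$ it is negative. Taking the other initial gaps small enough gives $\delta_i(t_1)<0$. ∎

### 4.2 Sufficient Conditions for Safety

**Corollary 1.** *Under Controller 4, suppose that $\delta_0>0$, and let $\rho_0=\min\{\rho^*,\rho_1(0),\dots,\rho_n(0)\}$. If $\rho_0\sin(\delta_0/2)>r$, robots of radius $r$ never collide.*

*Proof.* By (1), all radii remain at least $\rho_0$. By Proposition 2, both arcs between the phases of any two robots have length at least $\delta_0$. The projections of the robots on the encirclement plane are therefore at least $2\rho_0\sin(\delta_0/2)$ apart. This is the phase separation test of Franchi et al. (2016). ∎

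## 5 Limits of Size-Blind Control

We now consider an arbitrary admissible controller (2). In this section, $C$ denotes constants that depend only on $q$ and $\Gamma$.

For fixed $s$, the function $H$ is rational in the spatial variable. We show that its poles provide a finite budget, and that each range of team sizes uses a separate part of it.

### 5.1 Spatial Poles

Change variables by $w=(x+\mathrm j)/(x-\mathrm j)$. The point $w=e^{\mathrm j\theta}$ corresponds to $x=\cot(\theta/2)$, and $w=1$ to $x=\infty$. We write $H(s,x)$ and $I(x)$ accordingly. The numbers $\cot(\pi k/n)$, $1\le k<n$, are called *sample points*. They are dense in $\mathbb R$.

By Cramer's rule, (4) is a ratio of determinants of order at most $q+1$, whose entries are linear combinations of $w^{-1},1,w$. So $H$ has degree at most $2q+2$ in $x$. Write $H=P/Q$ in lowest terms over the field of meromorphic functions on $\mathbb C_+$, with $Q$ monic in $x$ of degree $d\le2q+2$.

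Let $Z$ be the discrete set on which a coefficient has a pole or the resultant of $P$ and $Q$ vanishes. For $s\notin Z$, the roots $x_1(s),\dots,x_d(s)$ of $Q(s,\cdot)$ are poles of $H(s,\cdot)$.

Put $\sigma_0=100\Gamma^2$. If $\operatorname{Re}s\ge\sigma_0$ and $1/2\le|w|\le2$, then (3) gives $|c|\le27\Gamma^2$, and so $|H|\le1$. Thus, for $\operatorname{Re}s\ge\sigma_0$ and $s\notin Z$,

$$
x_a(s)\notin\mathbb R,\qquad |x_a(s)|\le3. \tag{13}
$$

Since $H=1/s$ at $w=1$, the polynomial $P$ has degree $d$ and leading coefficient $1/s$. Admissibility excludes $d=0$.

**Lemma 3 (Pole Budget).** *For $s\in\mathbb C_+\setminus Z$, no $x_a(s)$ is real. There is a nonnegative harmonic function $F$ on $\mathbb C_+$ such that*

$$
F(s)\ge\sum_a\left(|\operatorname{Im}x_a(s)|+|x_a(s)|^{1/2}\right)\qquad(s\notin Z),
$$

$$
\int_0^1\big(1+F(\sigma+\mathrm j\omega)\big)\,d\omega\le C_0\qquad(0<\sigma\le1), \tag{14}
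$$

*where $C_0$ depends only on $q$ and $\Gamma$.*

*Proof.* Suppose that $Q(s_0,x_0)=0$ with $s_0\notin Z$ and $x_0$ real. Then $P(s_0,x_0)\ne0$, and $Q(\cdot,x_0)\not\equiv0$ by (13). By Hurwitz's theorem, for each sample point $x$ close to $x_0$, the function $Q(\cdot,x)$ has a zero near $s_0$ at which $P(\cdot,x)\ne0$. So $H(\cdot,x)$ has a pole in $\mathbb C_+$. This contradicts $I(x)<\infty$.

Set $\chi_a=-\mathrm jx_a$ if $\operatorname{Im}x_a>0$, and $\chi_a=\mathrm jx_a$ otherwise. Then $\operatorname{Re}\chi_a=|\operatorname{Im}x_a|>0$. With the principal square root, define

$$
W(s)=\sum_a\left(\chi_a+\sqrt{2\chi_a}\right).
$$

The summand is a holomorphic function of $x_a$ off the real axis. Hence $W$ is locally a contour integral against $\partial_xQ/Q$, and is holomorphic on $\mathbb C_+\setminus Z$. Its real part is positive, so its singularities at $Z$ are removable.

Take $F=\operatorname{Re}W$. The first inequality follows from $\operatorname{Re}\sqrt{2\chi_a}\ge|\chi_a|^{1/2}$. By (13) and continuity, $F(\sigma_0)\le6d$. The Poisson representation of a nonnegative harmonic function on $\operatorname{Re}s>\sigma$ gives

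$$
\frac1\pi\int_{\mathbb R}\frac{(\sigma_0-\sigma)\,F(\sigma+\mathrm j\omega)}{(\sigma_0-\sigma)^2+\omega^2}\,d\omega\le F(\sigma_0).
$$

This implies (14) with $C_0=1+6\pi(2q+2)(\sigma_0+1)$. ∎

### 5.2 The Cost of One Frequency Band

Call a finitely supported nonnegative measure $\nu$ on $\mathbb R$ *$X$-dense* if $\nu([y,y+1))\ge1$ whenever $[y,y+1)\subset[-X,X]$.

**Lemma 4 (Interpolation).** *Let $f(x)=p(x)/\prod_{a=1}^D(x-x_a)$, where $\deg p<D$ and no $x_a$ is real. Let $u\ge1$ be an integer with $|\operatorname{Im}x_a|\le u$ for all $a$. If $\nu$ is $X$-dense and $X\ge\max_a|x_a|+(2D+1)u$, then*

$$
\Big|\lim_{x\to\infty}xf(x)\Big|^2\le D^2(2D+2)^{2D}\,u\int|f|^2d\nu.
$$

*Proof.* Choose distinct integers $m_1,\dots,m_D$, with $m_a$ among the $D$ consecutive integers that start at $\lfloor\operatorname{Re}x_a/(2u)\rfloor$. This can be done one index at a time.

The intervals $[2m_au,(2m_a+1)u)$ lie in $[-X,X]$ and have mass at least $u$. Each therefore contains a point $y_a$ with $|f(y_a)|^2\le u^{-1}\int|f|^2d\nu$. By construction,

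$$
|y_a-x_a|\le(2D+1)u,\qquad |y_a-y_b|\ge u\quad(a\ne b).
$$

Lagrange's formula for the coefficient of $x^{D-1}$ in $p$ reads

$$
\lim_{x\to\infty}xf(x)=\sum_af(y_a)(y_a-x_a)\prod_{b\ne a}\frac{y_a-x_b}{y_a-y_b}.
$$

Each ratio has modulus at most $1+|y_b-x_b|/u\le2D+2$. The claim follows. ∎

For a measure $\nu$ supported on sample points, put

$$
E(\nu)=\int\frac{I(x)}{1+x^2}\,d\nu(x).
$$

**Lemma 5.** *There is $Y_*$, depending only on $q$ and $\Gamma$, with the following property. If $Y\ge Y_*$, $0<\sigma\le Y^{-2}$, and $\nu$ is a $Y^7$-dense measure on sample points, then*

$$
(\log Y)^2\le C\,E(\nu)\int_{Y^{-2}}^{Y^{-1}}\big(1+F(\sigma+\mathrm j\omega)\big)\,d\omega.
$$

*Proof.* Write $s=\sigma+\mathrm j\omega$. Let $\Omega$ be the set of $\omega\in[Y^{-2},Y^{-1}]$ for which $s\notin Z$ and $1+F(s)\le Y^3$. By (14), the rest of this interval has length at most $C_0Y^{-3}$. For large $Y$, therefore,

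$$
\int_\Omega\frac{d\omega}\omega\ge\log Y-\frac{C_0}Y\ge\frac12\log Y. \tag{15}
$$

For $\omega\in\Omega$, apply Lemma 4 to $f(x)=H(s,x)/(x+\mathrm j)$, with $D=d+1$ and $u=\lfloor F(s)\rfloor+1$. By Lemma 3, the poles of $f$ have imaginary parts of modulus at most $u$, and moduli at most $(1+F)^2$. The condition on $X=Y^7$ holds once $Y\ge4q+8$.

Since $xf(x)\to1/s$ and $|s|^2\le2\omega^2$, we get

$$
\frac1{\omega^2(1+F(s))}\le C\int\frac{|H(s,x)|^2}{1+x^2}\,d\nu(x).
$$

Plancherel's theorem gives $\int_{\mathbb R}|H(\sigma+\mathrm j\omega,x)|^2d\omega\le2\pi I(x)$. Hence

$$
\int_\Omega\frac{d\omega}{\omega^2(1+F)}\le C\,E(\nu).
$$

Now apply the Cauchy–Schwarz inequality to the integral in (15). ∎

### 5.3 The Lower Bound

**Proposition 4 (Speed Limit).** *Consider an admissible controller with $q$ channels and gain bound $\Gamma$. Let $K>0$, and suppose that one of the following holds:*

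*a) $\tau_n\le K\,nL(n)$ for all $2\le n\le N$;*

*b) $V_n\le K\,L(n)\log n$ for all $2\le n\le N$.*

*Then $S\le C(1+K)$, where $C$ depends only on $q$ and $\Gamma$.*

*Proof.* Let $Y\ge\max\{Y_*,4\}$ be an integer with $M=Y^{16}\le N$. In each case we construct a $Y^7$-dense measure on sample points such that

$$
E(\nu)\le C\,K\,L(M)\log M. \tag{16}
$$

*Case a).* Put unit masses at the points $\pm\cot(\pi/n)$, $2\le n\le M$. These include $0$ and extend beyond $\pm Y^7$. Their spacing is

$$
\cot\frac\pi{n+1}-\cot\frac\pi n=\frac{\sin\frac{\pi}{n(n+1)}}{\sin\frac\pi n\,\sin\frac\pi{n+1}}\le\frac\pi4,
$$

so $\nu$ is $Y^7$-dense. At these points $1/(1+x^2)=\sin^2(\pi/n)\le\pi^2/n^2$. Thus $E(\nu)\le2\pi^2\sum_{n=2}^M\tau_n/n^2$, which gives (16).

*Case b).* Put mass $6\pi(1+x^2)/M$ at each point $x=\cot(\pi k/M)$, $1\le k<M$. Then $E(\nu)=6\pi V_M$, which gives (16).

To check density, take a unit interval in $[-Y^7,Y^7]$, and let $B$ be the supremum of $1+x^2$ on it. The corresponding real values of $k$ form an interval of length at least $M/(\pi B)\ge2$. It contains at least $M/(2\pi B)$ integers. Each carries mass at least $2\pi B/M$, because $1+x^2\ge B/3$ throughout the unit interval.

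*Summation over the bands.* Let $Y_\ell=2^{2^\ell}$, so that $Y_\ell^2=Y_{\ell+1}$ and $Y_\ell^{16}=Y_{\ell+4}$. Choose the least $\ell_0$ with $Y_{\ell_0}\ge\max\{Y_*,4\}$. If $\ell\ge\ell_0$ and $Y_{\ell+4}\le N$, Lemma 5 and (16) give

$$
\frac{2^\ell}{L(Y_{\ell+4})}\le CK\int_{1/Y_{\ell+1}}^{1/Y_\ell}\big(1+F(\sigma+\mathrm j\omega)\big)\,d\omega
$$

for all sufficiently small $\sigma>0$. These bands do not overlap, and any finite number of them admit a common $\sigma$. By (14), the left-hand sides sum to at most $CK$.

Since $L$ is nondecreasing,

$$
\sum_{Y_{\ell+4}<n\le Y_{\ell+5}}\frac1{nL(n)}\le\frac{2^{\ell+4}\log2}{L(Y_{\ell+4})}.
$$

These blocks cover all terms of (6) with $n>Y_{\ell_0+4}$. The remaining terms sum to at most $\log Y_{\ell_0+4}$, because $L\ge1$. ∎

### 5.4 Achievable Performance

Propositions 1 and 4 with $N=\infty$ answer Problem 1.

**Corollary 2 (All Team Sizes).** *For nondecreasing $L\ge1$, the following are equivalent:*

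1. *$\sum_n1/(nL(n))<\infty$;*
2. *some admissible size-blind controller has $\tau_n=O(nL(n))$;*
3. *some admissible size-blind controller has $V_n=O(L(n)\log n)$.*

*When they hold, Controller 4 attains both bounds. It uses no messages and preserves the phase order for equal nominal speeds.*

For example, $\tau_n=O(n\log n\log\log n)$ is impossible, while $\tau_n=O(n\log n\,(\log\log n)^2)$ is possible. No finite number of message channels changes either statement.

Taking $L=1$ and $N$ finite gives $S\sim\log N$, and the same propositions yield the following.

**Corollary 3 (Bounded Team Size).** *Fix $q\ge0$ and $\Gamma\ge3$. Among admissible controllers with these parameters, the best constant $K$ such that $\tau_n\le Kn$ for all $2\le n\le N$ is $\Theta(\log N)$ as $N\to\infty$. This order is attained with $O(\log N)$ states per robot.*

By Section 2, a single known size admits $K=1$. Knowing only an upper bound on the size therefore costs a logarithmic factor, whatever the order of the controller.

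## 6 Conclusions

We have determined which regular growth rates of the integral square error are achievable by identical LTI robots that do not know their number. Filtering Controller 3 of Franchi et al. (2016) reduces the transient from order $n^2$ to any order $T(n)$ with $T(n)/n$ nondecreasing and $\sum1/T(n)<\infty$. If this series diverges, no admissible controller of the form (2) achieves order $T(n)$.

The results concern the kinematic model (1), with controller states initially at rest and exact gap measurements. With infinitely many filter states we have proved a $1/t$ envelope, not exponential convergence. The lower bound does not cover nonlinear, time-varying or nonidentical controllers. We have not carried out simulations or experiments.

Questions left open include:

- whether the same lower bound holds for the time needed to reach a fixed tolerance, with no assumption on the later decay;
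- the least number of states needed for teams of at most $N$ robots;
- the corresponding criterion for robots with second-order dynamics.
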